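# Learning the Free-Group Types of Rigid Grammars from Strings with Spanning Letter Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seginer showed that rigid categorial grammars over two letters can be learned quickly from strings, largely by counting letters. We show what letter counts give over an arbitrary alphabet. A sample is *spanning* if its letter counts have the same affine hull as those of the language. Over $k$ letters, $k$ strings are enough. For every rigid grammar, any spanning sample determines which strings have the same type in the free group. Given a bound on the length of the types, a randomized algorithm decides this in polynomial time. For first-order grammars with neither left nor right recursion, this yields a context-free grammar for the exact language. First-order grammars which lack at least one of the two recursions are PAC learnable from the strings they generate, under any rule probabilities and without overgeneralization. The time is polynomial in the alphabet size and the expected string length, and the hypothesis is a polynomial-time recognizer. With both recursions, distribution-free learning is cryptographically hard even given a spanning sample.

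## 1 Introduction

A classical categorial grammar is *rigid* if it assigns one type to each letter. Rigid grammars can be inferred efficiently from structural examples [2], and Kanazawa [9] proved that they are identifiable in the limit from strings. Doing this efficiently is harder. Costa Florêncio [5] showed that consistent identification from strings is NP-hard, and Vishnikin and Okhotin [17] showed that rigid grammars can encode every context-free language. Over two letters, however, Seginer [13] gave a linear-time learner. It reads most of the grammar off the letter counts of the sample, by a form of Euclid's algorithm. He noted that the method does not readily extend even to three letters, and suggested looking for other classes whose parameters can be found one after another.

In this paper we find such a sequence of parameters for every rigid grammar. Reading slashes as division turns types into elements of a free group and gives each string a *value* in this group. All sentences have the same value, so a sample is a system of equations. We solve this system in matrix power series, one degree at a time. Every step is a linear system whose matrix consists of differences of letter counts. If the letter counts of the sample span those of the language, no step can fail and no false solution can arise. This allows the learner to decide, in randomized polynomial time, whether two strings have the same value (Theorem 1). The types may have any order, provided a bound on their length is known. The same information yields a context-free grammar which generates every sentence, and only strings with the value of a sentence (Theorem 2).

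Values do not always determine the language, and to learn the language we restrict the grammar. We call a rigid grammar *one-sided* if all its argument types are primitive and it lacks left recursion or lacks right recursion. Both slashes may be used, and there is no bound on the number of letters, primitive types or arguments. If both recursions are absent, every spanning sample identifies the language exactly (Theorem 2). For any one-sided grammar, a learner which has seen a spanning sample needs only polynomially many further corrections and never overgeneralizes (Theorem 3). Since random samples span quickly, one-sided grammars are PAC learnable in polynomial time from their own random strings, whatever the rule probabilities (Theorem 4). In these last two results the hypothesis is a context-free grammar together with a list of simple tests, rather than a categorial grammar. With both recursions present, a spanning sample no longer makes distribution-free learning possible, unless RSA can be broken (Theorem 5).

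The closest earlier learners are of two kinds. Yokomori [18] and Yoshinaka [19] studied identification in the limit of very simple grammars, also using linear equations on letter counts. These are the one-sided grammars which use only the forward slash. Clark and Eyraud [4] learn substitutable languages by identifying substrings which occur in the same context, and Clark [3] gave a related PAC learner whose bounds depend on separation parameters of the distribution. We build a grammar from classes of substrings as they do. However, we can identify two substrings which never share a context, and we need no separation parameter. We know of no earlier polynomial bound of this kind for rigid grammars with both slashes over an unbounded alphabet.

The algebra has classical sources. The free-group reading of types is standard in categorial grammar (see [11]), and the group we use is the Hotz group of the grammar [6, 8]. Lemma 4 is an effective counting version of a special case of Stallings' theorem on homology and central series [15]. Lemma 5 adapts Magnus' argument for embedding a free group in power series. For general presentations, the largest rank of a free quotient was recently shown to be computable in polynomial space [20]. We prove directly the group-theoretic facts that we need.

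Section 2 introduces values and spanning samples. Section 3 develops the learning algorithms in stages and ends with the hardness result.

## 2 A Group Representation for Grammars

Types are built from primitive types, among them the distinguished type $t$, by forming $A/B$ and $B\backslash A$. In both, $B$ is the *argument* and $A$ the *result*. An *application* combines a string of type $A/B$ with a following string of type $B$, or a string of type $B\backslash A$ with a preceding string of type $B$, into a string of type $A$. The type $A/B$ or $B\backslash A$ is the *functor* of the application. A rigid grammar $G$ assigns one type to each letter of an alphabet $\Sigma$. The strings of type $t$ are its *sentences* and form the language $L(G)$.

We assume that $L(G)$ is not empty and discard letters which occur in no sentence. We write $k=|\Sigma|$. The *length* of a type is the number of occurrences of primitive types in it. A *factor* of a string is a contiguous substring.

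A type is *useful* if it labels a node in the derivation of some sentence. A useful type is *active* if it serves as a functor in such a derivation, and *basic* otherwise. The type $t$ is basic, and the result and argument of an active type are useful. Let $n$ be the number of basic types and let $F$ be the free group which they generate. We define the *value* of a useful type by $\varphi(X)=X$ for basic types and by

$$\varphi(A/B)=\varphi(A)\varphi(B)^{-1},\qquad \varphi(B\backslash A)=\varphi(B)^{-1}\varphi(A)$$

for active types. The value of a letter is the value of its type. The value of a string is the product of the values of its letters.

If a node of type $A$ covers the factor $u$ in the derivation of a sentence, then $\varphi(u)=\varphi(A)$, by induction on the derivation. Hence every sentence has value $t$. Moreover, every basic type is the value of a string, so the values of the letters generate $F$. In particular $1\le n\le k$.

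### 2.1 Spanning Samples

Following [13], we write $\#_a(w)$ for the number of occurrences of $a$ in $w$, and $[w]=(\#_a(w))_{a\in\Sigma}$ for the *letter count* of $w$. A *linear function* on strings has the form $f(w)=\sum_a f(a)\#_a(w)$ with rational coefficients.

A finite non-empty set $D\subseteq L(G)$ is a *spanning sample* if every linear function which is constant on $D$ is constant on $L(G)$. Equivalently, the letter counts of $D$ and of $L(G)$ have the same affine hull. The *count matrix* of $D=\{w_0,\dots,w_d\}$ is the $d\times k$ matrix $R$ with rows $[w_i]-[w_0]$. We write $\|D\|$ for the total length of $D$.

**Lemma 1.** *The linear functions constant on $L(G)$ are exactly the functions $\chi\circ\varphi$, where $\chi:F\to\mathbb{Q}$ is a homomorphism. The count matrix of a spanning sample has rank $k-n$.*

*Proof.* Each $\chi\circ\varphi$ is constant on $L(G)$. Conversely, let $f$ be constant on $L(G)$ and let $A$ be useful. Any string of type $A$ can be substituted at a node of type $A$ in the derivation of a sentence. So $f$ takes a single value $f(A)$ on the strings of type $A$. An active type $C$ with result $A$ and argument $B$ satisfies $f(C)=f(A)-f(B)$. Therefore $f=\chi\circ\varphi$, where $\chi$ agrees with $f$ on the basic types.

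The values of the letters generate $F$, so distinct $\chi$ give distinct functions. The kernel of $R$, which consists of the linear functions constant on $D$, thus has dimension $n$. ∎

Every spanning sample therefore contains a spanning sample of $k-n+1\le k$ strings, and any $k-n+1$ sentences with affinely independent letter counts are spanning. For the infinite two-letter languages of [13] we have $n=1$, which gives two strings.

**Lemma 2.** *Let $D$ be spanning. Every letter occurs in $D$, and every active type is a functor in a derivation of some string of $D$.*

*Proof.* A linear function which vanishes on $D$ vanishes on $L(G)$. Applied to $\#_a$, this gives the first claim.

For the second, take a derivation of a sentence $w$ and let $\nu_A$ be the number of applications with the active type $A$ as functor. A node of type $A$ is either a leaf or the result of an application. It is not the root, so it is used either as a functor or as an argument. Hence

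$$\nu_A=\sum_{a\text{ of type }A}\#_a(w)+\sum_{C\text{ with result }A}\nu_C-\sum_{C\text{ with argument }A}\nu_C ,$$

where $C$ ranges over active types. Each such $C$ is longer than $A$. By downward induction on length, $\nu_A$ is a linear function of $w$, independent of the derivation. It does not vanish on $L(G)$, so it does not vanish on $D$. ∎

### 2.2 One-Sided and Centered Grammars

A rigid grammar is *first-order* if all argument types inside its types are primitive. Each letter $a$ then has a final result $X_a$, a word $\alpha_a$ of left arguments and a word $\beta_a$ of right arguments, listed as they appear in a sentence. The grammar generates the same language as the context-free grammar with start symbol $t$ and rules

$$X_a\to\alpha_a\,a\,\beta_a\qquad(a\in\Sigma).\tag{1}$$

We use this form for first-order grammars. The basic types are the primitive types in these rules, and $\varphi(a)=\alpha_a^{-1}X_a\beta_a^{-1}$.

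The grammar has *left recursion* if $X\Rightarrow^+X\gamma$ for some $X$ and $\gamma$, and *right recursion* if $X\Rightarrow^+\gamma X$ for some $X$ and $\gamma$. A first-order rigid grammar is *one-sided* if it lacks at least one of these, and *centered* if it lacks both.

A *fragment* is a non-empty string $u\in\Sigma^+$ together with a derivation $X\Rightarrow^+\alpha u\beta$, where $\alpha$ and $\beta$ are words of primitive types. Its value is $\alpha^{-1}X\beta^{-1}$. It is *right-complete* if $\beta$ is empty.

**Lemma 3.** *Let $G$ be first-order without left recursion, and let $w$ be a concatenation of one or more fragments. Assume that $G$ has no right recursion, or that all these fragments are right-complete. Then $\varphi(w)\ne1$. If $\varphi(w)$ is a word $\gamma$ of primitive types, without inverses, then $\gamma\Rightarrow^*w$.*

*Proof.* Adjacent fragments $X\Rightarrow^+\alpha u\beta$ and $Y\Rightarrow^+\alpha'v\beta'$ can be merged in two cases.

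1. If $\alpha'$ is empty and $\beta=Y\theta$, then $X\Rightarrow^+\alpha\,uv\,\beta'\theta$.
2. If $\beta$ is empty and $\alpha'=\theta X$, then $Y\Rightarrow^+\theta\alpha\,uv\,\beta'$.

Merging right-complete fragments gives a right-complete fragment. Merge as long as possible, and write the value of $w$ in terms of the remaining fragments:

$$\varphi(w)=(\alpha_1^{-1}X_1\beta_1^{-1})\cdots(\alpha_s^{-1}X_s\beta_s^{-1}).$$

A cancellation between neighboring brackets occurs exactly in cases 1 and 2. A cancellation inside a bracket requires $\alpha_i$ to begin with $X_i$ or $\beta_i$ to end with $X_i$, and the assumptions exclude both. So this non-empty word is reduced, and $\varphi(w)\neq1$. If it equals $\gamma$, then all $\alpha_i$ and $\beta_i$ are empty and $\gamma=X_1\cdots X_s\Rightarrow^*w$. ∎

## 3 Learning from Spanning Samples

The learner proceeds in three stages. It first finds which factors of the sample have equal values. It then turns this information into a context-free grammar. These two stages apply to all rigid grammars. The third stage, for one-sided grammars, removes the strings which have the right value but are not sentences. Afterwards we show how to obtain a spanning sample from random strings.

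### 3.1 Inferring the Values

Let $D=\{w_0,\dots,w_d\}$ be a spanning sample with count matrix $R$. Let $\ell$ bound the length of the types of the letters. Let $m$ bound the length of the strings in $D$ and of the strings we wish to compare, and put $M=2\ell m$. For first-order grammars one can take $\ell=m$, since every letter occurs in $D$ and each of its arguments takes up at least one letter.

Choose the least prime $p>\max(2M,k)$ for which $R$ has the same rank over $\mathbb{F}_p$ as over $\mathbb{Q}$. A non-zero minor of $R$ of maximal order has absolute value at most $(2m)^k$, so at most $k\log_2(2m)$ primes fail the rank condition. Thus $p$ is polynomially bounded and can be found by trial.

Let $U$ be the group of $2\times2$ matrices over $\mathbb{F}_p[z]/(z^{M+1})$ which are congruent to the identity $I$ modulo $z$. It has $p^{4M}$ elements. We write an assignment $x:\Sigma\to U$ as

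$$x(a)=I+z\,x_1(a)+\dots+z^Mx_M(a)$$

and extend it multiplicatively to strings. It is a *solution* if $x(w_i)=x(w_0)$ for all $i$.

The coefficient of $z^j$ in $x(w)$ is $\sum_a\#_a(w)\,x_j(a)+r_j(w)$, where $r_j(w)$ depends only on $x_1,\dots,x_{j-1}$. It can be computed by multiplying out $x(w)$ with $x_j=0$. The conditions in degree $j$ are therefore

$$\sum_{a\in\Sigma}\bigl(\#_a(w_i)-\#_a(w_0)\bigr)\,x_j(a)=r_j(w_0)-r_j(w_i)\qquad(1\le i\le d).\tag{2}$$

These are four linear systems with matrix $R$, one for each matrix entry. The order of the letters enters only through the right-hand sides.

**Algorithm 1.** *For $j=1,\dots,M$, compute the right-hand sides of (2) from $x_1,\dots,x_{j-1}$, and choose $x_j$ uniformly at random among the solutions of (2). Return $x$.*

It is not evident that the systems (2) are solvable, or that the result has anything to do with $G$. Both follow by counting.

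**Lemma 4.** *Algorithm 1 never meets an unsolvable system. Its output is $\rho\circ\varphi$, where $\rho:F\to U$ is a uniformly random homomorphism.*

*Proof.* The possible runs form a tree of depth at most $M$, whose nodes at depth $M$ are the solutions. By Lemma 1 and the choice of $p$, the matrix $R$ has rank $k-n$ over $\mathbb{F}_p$. So every node at depth less than $M$ has either $p^{4n}$ children or none. There are therefore at most $p^{4nM}=|U|^n$ solutions, and strictly fewer if some run meets an unsolvable system.

On the other hand, there are $|U|^n$ homomorphisms $\rho:F\to U$, because $F$ is free of rank $n$. Each $\rho\circ\varphi$ is a solution, because all strings of $D$ have value $t$. These solutions are distinct, because the values of the letters generate $F$. So they are all the solutions, and no run fails. Each is reached with probability $p^{-4nM}$. ∎

**Lemma 5.** *If $g\in F$ is not $1$ and has length at most $M$, then a uniformly random homomorphism $\rho:F\to U$ satisfies $\rho(g)=I$ with probability less than $1/2$.*

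*Proof.* Number the generators $X_1,\dots,X_n$ and write $g=X_{i_1}^{e_1}\cdots X_{i_s}^{e_s}$, with adjacent indices distinct, $s\le M$ and $0<|e_j|\le M$. Write $\rho(X_i)=I+\sum_jz^jY_{i,j}$. The entries of the matrices $Y_{i,j}$ are independent and uniform in $\mathbb{F}_p$.

Expand inverses as geometric series. Every $Y_{i,j}$ carries at least one factor $z$, so the entries of the coefficient of $z^s$ in $\rho(g)$ are polynomials of degree at most $s$ in the entries of the $Y_{i,j}$. We show that one of these polynomials is not zero.

Take the column $v_i=(1,i)^{T}$ and the row $u_i=(-i,1)$. Set $Y_{i,1}=v_iu_i$, and $Y_{i,j}=0$ for $j>1$. We have $u_iv_{i'}=i'-i$, which vanishes in $\mathbb{F}_p$ only for $i=i'$, since $n\le k<p$. Hence $Y_{i,1}^2=0$ and $\rho(X_i^e)=I+ezY_{i,1}$. The coefficient of $z^s$ in $\rho(g)$ is then

$$e_1\cdots e_s\,(i_2-i_1)\cdots(i_s-i_{s-1})\,v_{i_1}u_{i_s}\ne0 .$$

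By the Schwartz–Zippel lemma [12], a non-zero polynomial of degree at most $s$ over $\mathbb{F}_p$ vanishes at a uniformly random point with probability at most $s/p$. Here $s/p<1/2$. ∎

**Theorem 1.** *Let $G$ be any rigid grammar whose types have length at most $\ell$. Given $\ell$, a spanning sample $D$, strings $u,v\in\Sigma^*$ and $\delta>0$, a randomized algorithm decides whether $\varphi(u)=\varphi(v)$ with error probability at most $\delta$. Its running time is polynomial in $\|D\|$, $|uv|$, $\ell$ and $\log(1/\delta)$, and the polynomial does not depend on the alphabet.*

*Proof.* The alphabet can be read off $D$, by Lemma 2. Run Algorithm 1 independently $\lceil\log_2(1/\delta)\rceil$ times, and report equality if $x(u)=x(v)$ in every run. If the values are equal, this happens by Lemma 4. Otherwise $\varphi(u)\varphi(v)^{-1}$ is a non-trivial element of length at most $M$. By Lemmas 4 and 5, each run detects this with probability more than $1/2$. ∎

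In particular, two rigid grammars which have a spanning sample in common agree on which strings have equal values. Spanning is also necessary for any argument which uses only the equations $w_i=w_0$ in free groups. If $D$ is not spanning, some homomorphism into $\mathbb{Z}$ satisfies these equations and yet separates two sentences.

### 3.2 Inferring a Context-Free Grammar

Using Theorem 1 on every pair of factors of $D$, including the empty factor, the learner sorts the factors by value. It then forms a context-free grammar $K$. There is a nonterminal $N_g$ for each value $g$ of a non-empty factor, and the start symbol is $N_{\varphi(w_0)}=N_t$. The rules are

$$N_{\varphi(a)}\to a,\qquad N_{\varphi(uv)}\to N_{\varphi(u)}N_{\varphi(v)},$$

for all letters $a$ and all non-empty $u,v$ such that $uv$ is a factor of a string in $D$.

**Theorem 2.** *Let $G$ be a rigid grammar whose types have length at most $\ell$. From $\ell$ and any spanning sample $D$, the grammar $K$ can be constructed with probability at least $1-\delta$ in time polynomial in $\|D\|$, $\ell$ and $\log(1/\delta)$. It satisfies*

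$$L(G)\subseteq L(K)\subseteq\{w\in\Sigma^+\mid\varphi(w)=t\}.$$

*If $G$ is centered, then $L(K)=L(G)$.*

*Proof.* There are $O(\|D\|^4)$ pairs of factors, so the time and error bounds follow from Theorem 1. Every string derived from $N_g$ has value $g$, which gives the second inclusion.

For the first inclusion, take a categorial derivation of a sentence and replace each label $A$ by $N_{\varphi(A)}$. By Lemma 2, each of its applications also occurs in a derivation of a string of $D$, where it combines two adjacent factors. So each application becomes a rule of $K$, and we obtain a derivation in $K$.

Finally, let $G$ be centered. Each letter is a fragment, by (1). So Lemma 3 shows that every string of value $t$ is a sentence. ∎

*Example 1.* The centered grammar $a\mapsto(t/X)/t$, $b\mapsto X$, $c\mapsto t$ generates $\{a^jcb^j\mid j\ge0\}$. The sample $\{a^2cb^2,\,a^5cb^5\}$ is spanning. Exchanging factors which share a context changes the number of $a$'s only by multiples of three. Algorithm 1 nevertheless finds that $acb$ and $c$ have the same value, and $K$ generates the whole language.

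*Example 2.* The grammar $a\mapsto(t/t)/t$, $b\mapsto t$ is one-sided but not centered. For the spanning sample $\{b,\,ababb\}$, the grammar $K$ generates $bab$, which is not a sentence. The letter $a$ does not find its two arguments on the right.

### 3.3 Inferring the Scopes

Now let $G$ be one-sided. Assume that $K$ has been constructed correctly from a spanning sample $D$ whose strings have length at most $m$. We remove the unwanted strings by checking that each letter finds its arguments. The learner does not know the word $\beta_a$, but it has a short list which contains its value.

Fix one occurrence in $D$ of each letter $a$. A *candidate* is a pair $(a,g)$, where $g$ is the value of a possibly empty factor which begins immediately after this occurrence. There are at most $km$ candidates. They include the *true* candidates $(a,\beta_a)$.

Consider an occurrence of $a$ in an arbitrary string. If $g=1$, its *$g$-scope* is empty. Otherwise its $g$-scope is the shortest factor which begins immediately after it and is derivable from $N_g$ in $K$, if there is such a factor. For candidates $(a,g)$ and $(b,h)$ we define two *tests* on strings.

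- $T(a,g)$: every occurrence of $a$ has a $g$-scope.
- $T(a,g,b,h)$: whenever an occurrence of $b$ lies in the $g$-scope of an occurrence of $a$, it has an $h$-scope contained in that $g$-scope.

A test is *true* if its candidates are true. Each test can be evaluated in polynomial time from the parsing table of $K$.

**Lemma 6.** *If $G$ has no left recursion, then a string is a sentence if and only if it belongs to $L(K)$ and passes all true tests.*

*Proof.* Let $w$ be a sentence. It belongs to $L(K)$ by Theorem 2. Fix a derivation of $w$ by the rules (1). For an occurrence of $a$, call the factor derived from its $\beta_a$ its *right field*. If a letter lies in a right field, then its own right field is contained in that field. So it suffices to show that the right field of $a$ is its $\beta_a$-scope.

This is clear if $\beta_a$ is empty. Let $\beta_a=Z_1\cdots Z_r$ with $r\ge1$. The fixed occurrence of $a$ in $D$ is followed by non-empty factors with values $Z_1,\dots,Z_r$, so $N_{\beta_a}\Rightarrow^*N_{Z_1}\cdots N_{Z_r}$ in $K$. By the proof of Theorem 2, each $N_{Z_i}$ derives the corresponding part of the right field. So $N_{\beta_a}$ derives the right field.

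Any non-empty suffix of the right field can be cut, from left to right, into pieces which consist of a letter and its right field. These pieces are right-complete fragments. By Lemma 3 the suffix does not have value $1$. Hence no proper prefix of the right field has value $\beta_a$, and none is derivable from $N_{\beta_a}$. The right field is therefore the scope.

Conversely, let $w\in L(K)$ pass all true tests. By the scope of an occurrence of $a$ we now mean its $\beta_a$-scope. Call a factor of $w$ *closed* if it contains the scope of each of its letters. The tests say that all scopes exist and are closed, and $w$ itself is closed. We prove by induction on length that if a closed factor $u$ has as its value a word $\gamma$ of primitive types, then $\gamma\Rightarrow^*u$.

If $u$ is empty, so is $\gamma$. Otherwise cut $u$, from left to right, into pieces $av$ which consist of a letter and its scope. Each $v$ is closed, is shorter than $u$ and has value $\beta_a$. By induction $\beta_a\Rightarrow^*v$, so $X_a\Rightarrow^+\alpha_a\,av$. The pieces are thus right-complete fragments, and Lemma 3 gives $\gamma\Rightarrow^*u$. Since $\varphi(w)=t$, we conclude that $t\Rightarrow^*w$. ∎

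Exchanging left and right gives a mirror family of tests, and a mirror lemma for grammars without right recursion. The learner uses both families, so it need not know which recursion is absent. The total number $J$ of tests is at most $4k^2m^2$.

The learner never has to decide which tests are true. As in Valiant's algorithm for conjunctions [16], it keeps every test which has not been refuted.

**Algorithm 2.** *Begin with all $J$ tests. On receiving a sentence, delete the tests which it fails. The hypothesis $H$ is the set of strings in $L(K)$ which pass all remaining tests.*

**Theorem 3.** *Let $G$ be one-sided and let $K$ be the grammar of Theorem 2 for a spanning sample with strings of length at most $m$. Each update of Algorithm 2, and each membership test for $H$, takes polynomial time. Moreover:*

1. *At all times $H\subseteq L(G)$, and $H$ contains the sentences which the algorithm has received.*
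2. *On any sequence of sentences, at most $J\le 4k^2m^2$ lie outside the current hypothesis when they arrive. If the sequence enumerates $L(G)$, the hypothesis converges to $L(G)$.*
3. *For any distribution on $L(G)$, after $\lceil(J+\ln(1/\delta))/\varepsilon\rceil$ independent examples, $H$ has measure at least $1-\varepsilon$ with probability at least $1-\delta$.*

*Proof.* By Lemma 6 or its mirror image, the true tests of one family are never deleted, and they force $H\subseteq L(G)$. A sentence which has been received lies in $L(K)$ and passes all remaining tests. This proves 1.

A sentence outside $H$ causes a deletion, and a sentence inside $H$ causes none. So there are at most $J$ changes. On an enumeration of $L(G)$, the last hypothesis equals $L(G)$ by 1. This proves 2.

There are at most $2^J$ possible hypotheses. One of measure less than $1-\varepsilon$ contains $s$ independent examples with probability at most $e^{-\varepsilon s}$. The union bound gives 3. ∎

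### 3.4 Learning from Random Strings

A *stochastic grammar* is a context-free grammar with a probability distribution on the rules of each nonterminal, such that a random derivation terminates with probability one. For a first-order rigid grammar we use the rules (1) and write $\pi_a$ for the probability of the rule of $a$. The number of rule applications is then the length of the string.

**Random Samples Are Spanning.** We first assume that no rule is rare.

**Lemma 7.** *Consider a stochastic grammar over $k$ letters. Suppose that each rule is used in a random derivation with probability at least $\mu>0$, and that the expected number of rule applications is at most $\lambda$. Then $1+k\lceil(2\lambda/\mu^2)\ln(k/\delta)\rceil$ independent strings form a spanning sample with probability at least $1-\delta$.*

*Proof.* Let $f$ be a linear function which is not constant on the language. For a nonterminal $X$, let $c_X$ be a most probable value of $f$ on a random string derived from $X$, and let $\eta_X$ be the probability of any other value. Write $\eta$ for $\eta_X$ at the start symbol. We show that $\eta\ge\mu^2/(2\lambda)$.

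Expand nonterminals from left to right, but postpone the first occurrence of $X$ until everything else is finished. Such an occurrence exists with probability at least $\mu$. Given everything else, its expansion makes $f$ miss any prescribed value with probability at least $\eta_X$. Hence

$$\eta\ge\mu\,\eta_X\quad\text{for every }X.\tag{3}$$

Extend $f$ to nonterminals by $f(X)=c_X$. Some rule $X\to\gamma$ has $f(X)\ne f(\gamma)$, for otherwise $f$ would be constant on the language. Let $\pi$ be its probability, and let $j$ be the number of occurrences of nonterminals in $\gamma$. The expected number of uses of this rule is at least $\mu$ and at most $\pi\lambda$, so $\pi\ge\mu/\lambda$. A derivation which uses it has at least $j$ applications, so $j\le\lambda/\mu$.

If this rule is applied to $X$ and each nonterminal $Y$ in $\gamma$ yields the value $c_Y$, then $X$ does not yield $c_X$. We may assume $\eta\le\mu^2/\lambda$. The union bound and (3) now give

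$$\eta\ \ge\ \mu\,\eta_X\ \ge\ \mu\pi\Bigl(1-\frac{j\eta}{\mu}\Bigr)\ \ge\ \frac{\mu^2}{\lambda}\Bigl(1-\frac{\lambda\eta}{\mu^2}\Bigr)\ =\ \frac{\mu^2}{\lambda}-\eta .$$

This proves the bound on $\eta$.

As long as the sample is not spanning, some such $f$ is constant on it. The next string then raises the dimension of its affine hull with probability at least $\mu^2/(2\lambda)$. A batch of $\lceil(2\lambda/\mu^2)\ln(k/\delta)\rceil$ strings fails to do so with probability at most $\delta/k$. The dimension can rise at most $k$ times. ∎

The lemma applies to a rigid grammar of any order, viewed as a context-free grammar on its useful types. With Theorem 2, it also shows that the language of a centered grammar is identified exactly, with high probability, from polynomially many random strings when no letter is rare.

**Removing Rare Letters.** For approximate learning, no assumption on the rule probabilities is needed. The learner passes to a smaller alphabet in which no letter is rare.

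**Algorithm 3.** *Given are $\Sigma$, a bound $\lambda$ on the expected string length, and $\varepsilon,\delta\in(0,1)$. Put $\mu=\varepsilon/(8k)$.*

1. *Draw a sample and set $\Gamma=\Sigma$. While there is an $a\in\Gamma$ such that less than a fraction $2\mu$ of the sample strings both lie in $\Gamma^*$ and contain $a$, remove $a$ from $\Gamma$. From now on discard all strings outside $\Gamma^*$.*
2. *Draw a fresh sample and construct $K$ from it.*
3. *Run Algorithm 2 on a third sample and return $H$.*

The sample sizes are specified in the proof below.

**Theorem 4.** *Let $G$ be a one-sided grammar over $k$ letters. Let $P$ be the distribution given by any rule probabilities for which the expected string length is at most $\lambda$. With probability at least $1-\delta$, Algorithm 3, using only strings drawn from $P$, halts in time polynomial in $k$, $\lambda$, $1/\varepsilon$ and $1/\delta$ and returns a polynomial-time recognizer for a language $H$ with*

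$$H\subseteq L(G)\qquad\text{and}\qquad P(H)\ge1-\varepsilon .$$

*Proof.* There are at most $k2^k$ events of the form "$w$ lies in $\Gamma^*$ and contains $a$". By Hoeffding's inequality [7], $O(\mu^{-2}(k+\log(1/\delta)))$ strings estimate all their probabilities to within $\mu$, except with probability $\delta/5$. Assume that this is so in step 1. Each removal then lowers $P(\Gamma^*)$ by at most $3\mu$, so at the end $P(\Gamma^*)\ge1-\varepsilon/2\ge1/2$. For every remaining letter, its event has probability at least $\mu$.

Let $G'$ be the restriction of $G$ to $\Gamma$. It is one-sided, and $L(G')=L(G)\cap\Gamma^*$. Let $P'$ be $P$ conditioned on $\Gamma^*$. We claim that $P'$ comes from rule probabilities for $G'$. Let $\zeta_X$ be the probability that a derivation from $X$ yields a string in $\Gamma^*$. It is positive for all types in the rules of $G'$, since every letter of $\Gamma$ occurs in a string of $\Gamma^*$ of positive probability. For $a\in\Gamma$ put

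$$\pi'_a=\frac{\pi_a}{\zeta_{X_a}}\prod_{Y}\zeta_Y ,$$

where $Y$ runs over the occurrences of types in $\alpha_a\beta_a$. These numbers sum to one over the rules of each nonterminal. Their product over a derivation telescopes to its original probability divided by $\zeta_t$. This proves the claim.

Under $P'$, every rule of $G'$ is used with probability at least $\mu$, and the expected length is at most $2\lambda$. In step 2, take the number of strings which Lemma 7 requires for these parameters and failure probability $\delta/5$. Construct $K$ by Theorem 2 with failure probability $\delta/5$. In step 3, take the number which Theorem 3 requires for accuracy $\varepsilon/2$ and failure probability $\delta/5$. If nothing fails, then $H\subseteq L(G')\subseteq L(G)$ and $P(H)\ge(1-\varepsilon/2)^2\ge1-\varepsilon$.

It remains to bound the time. Steps 1 and 2 need polynomially many strings. When step 1 succeeds, each retained string costs an expected length of at most $2\lambda$, counting the discarded strings. By Markov's inequality, the total length read in these steps is polynomial except with probability $\delta/10$. Then $J$ is polynomial, and the same argument applies to step 3. The computation is polynomial in the length read and in the parameters. ∎

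### 3.5 Grammars with Both Recursions

The hypothesis of Theorem 3 never errs on a non-sentence. Given a spanning sample, it therefore predicts membership under every distribution on strings. We show that this cannot be expected for all first-order rigid grammars. In this section, PAC learning means learning from labeled examples under arbitrary distributions, with any hypotheses which can be evaluated in polynomial time.

**Theorem 5.** *If the languages of all first-order rigid grammars are PAC learnable in polynomial time when a spanning sample is given, then so are Boolean formulas.*

Kearns and Valiant [10] proved that such a learner for Boolean formulas would invert RSA in probabilistic polynomial time. The encoding below is in the style of the reductions from formulas to string alignment in [1].

*Proof.* A formula of size $s$ is equivalent to one of depth $O(\log s)$ [14]. By moving negations to the leaves and duplicating subformulas, we may assume that the target is a known complete binary tree with $q=s^{O(1)}$ nodes and alternating levels of $\wedge$ and $\vee$. Only the literals at the leaves are unknown.

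Let $\Delta$ consist of all literals and all internal nodes. For a leaf $v$ let $\tau(v)$ be its literal, and for an internal node let $\tau(v)=v$. The grammar has primitive types $\Delta\cup\{t\}$ and letters

$$b_\sigma\mapsto\sigma,\qquad e_{\sigma',\sigma}\mapsto\sigma'/\sigma,\qquad c_v\mapsto\tau(v)\backslash\tau(v),$$

for $\sigma\in\Delta$, $\sigma'\in\Delta\cup\{t\}$ and all nodes $v$. For a non-empty word $S=\sigma_1\cdots\sigma_j$ over $\Delta$, put

$$\langle S\rangle=e_{t,\sigma_j}\,e_{\sigma_j,\sigma_{j-1}}\cdots e_{\sigma_2,\sigma_1}\,b_{\sigma_1}.$$

Write $\kappa_1\cdots\kappa_r\sqsubseteq S$ if there are indices $i_1\le\dots\le i_r$ with $\sigma_{i_h}=\kappa_h$ for all $h$. A derivation of $\langle S\rangle c_{v_1}\cdots c_{v_r}$ must grow outwards from $b_{\sigma_1}$ one letter at a time, because every other letter takes exactly one primitive argument. A step to the left moves to the next type in $S$, and finally to $t$. The letter $c_v$ can be attached exactly when the current type is $\tau(v)$, and it leaves this type unchanged. So the string is a sentence if and only if $\tau(v_1)\cdots\tau(v_r)\sqsubseteq S$.

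Given a truth assignment, we define words $Q_v$ and $S_v$ for each node. At a leaf, $Q_v=\tau(v)$ and $S_v$ lists the true literals. At a node $v$ with children $v',v''$, let $Q_v=Q_{v'}\,v\,Q_{v''}$ and

$$S_v=S_{v'}\,v\,S_{v''}\ \text{ for }\wedge,\qquad S_v=S_{v'}\,v\,W_v\,v\,S_{v''}\ \text{ for }\vee .$$

Here $W_v$ consists of $q$ copies of a list of all literals and all internal nodes strictly below $v$. Thus $Q_{v'}\sqsubseteq W_v$ and $Q_{v''}\sqsubseteq W_v$.

The symbol $v$ occurs in $Q_v$ and $S_v$ only where it is displayed. Matching it shows that, for $\wedge$, the relation $Q_v\sqsubseteq S_v$ holds exactly when it holds at both children. For $\vee$, it holds exactly when it holds at one child at least. By induction, $Q_v\sqsubseteq S_v$ if and only if $v$ evaluates to true.

Let $v_1,\dots,v_q$ list the nodes in infix order. Then $\langle S_{\mathrm{root}}\rangle c_{v_1}\cdots c_{v_q}$ is a sentence exactly when the formula is true. This string has polynomial length and can be computed from the assignment without knowing the leaves.

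It remains to give a spanning sample which does not depend on the leaves. Take the sentences $\langle\sigma\rangle$ and $\langle\sigma\sigma'\rangle$ for all $\sigma,\sigma'\in\Delta$, and $\langle S_0\rangle c_v$ for all $v$, where $S_0$ lists $\Delta$. Let a linear function $f$ have the constant value $\chi(t)$ on these, and put $\chi(\sigma)=f(b_\sigma)$. The first two families give $f(e_{\sigma',\sigma})=\chi(\sigma')-\chi(\sigma)$ for all $\sigma'\in\Delta\cup\{t\}$. The third then gives $f(c_v)=0$. So $f=\chi\circ\varphi$ is constant on the language, and the sample is spanning. Running the assumed learner on this sample and on the translated examples learns the formula. ∎

## 4 Conclusion

The usefulness of letter counts is not confined to two letters. Over any alphabet, once the letter counts of a sample span those of the language, a sequence of linear systems reveals which strings have the same free-group type. For centered grammars this determines the language. For one-sided grammars, what remains is a conjunction of polynomially many tests, and random strings suffice to learn it approximately.

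These results do not contain those of [13], which cover higher-order types and both recursions over two letters and return the grammar itself. Two questions remain open. We do not know whether the learner of Theorem 4 can be made to return a categorial grammar. We also do not know whether that theorem holds for all first-order rigid grammars, since the hard distributions of Theorem 5 are not generated by the grammar. In both cases Theorem 1 already provides the values.
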